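# Promotion and Relegation Ladders Are Universal for Incentivizing Steady Effort

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-level strategic classification uses a ladder of thresholds to make a farsighted agent improve even though gaming is cheaper. Existing guarantees concern a single skill, and they leave open how much the principal gives up by using a ladder. We show that, as to which actions can be kept in steady use, it gives up nothing. Our model has any number of actions, features and hidden skills, under arbitrary stable nonnegative linear dynamics. If any history-dependent, randomized mechanism keeps a set of actions in use in every period, then so does a finite ladder with one fixed linear score and nondecreasing thresholds. On that ladder, an agent starting from zero has a best response that uses no other action, and the reward per level need not grow with the height. One linear program decides whether such a mechanism exists. When each skill can be gamed separately, we find the exact impossibility region and a Gittins index that rules out individual skills. Steadiness cannot be dropped in general: whether intermittent honest improvement can be enforced is undecidable.

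## 1. Introduction

A person who is tested repeatedly chooses among actions whose effects unfold on different time scales. Copying an answer helps today, and cramming helps for a week. Studying algebra may do little for today's physics test and a great deal for next year's. An evaluator who sees only scores cannot tell these actions apart, but it can schedule its demands so that the lasting ones pay.

Strategic classification studies such responses to a published rule (Hardt et al., 2016). For one round, Kleinberg and Raghavan (2019) characterized the effort that can be incentivized and showed that linear rules suffice. Huang, Alkarmi and Liu (2026a) introduced an infinite-horizon model in which the classifier weight is fixed and the principal designs a ladder of thresholds. They consider one skill with retention $\gamma$, discount factor $\beta$, and unit costs $c^+$ for improvement and $c^-$ for gaming. They show that improvement is impossible when $(1-\beta\gamma)c^+>c^-$, and they construct arbitrarily high honest ladders under a stronger condition than the reverse inequality.

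With several skills, a ladder looks restrictive. It compresses all features into one number, never changes the weights, remembers only a level, and ends in a constant test. The score also no longer decays geometrically. It can rise on its own or oscillate, so projecting onto it does not recover the scalar model. We ask whether some richer mechanism can sustain honest effort where every ladder fails.

The closest earlier result is due to Harris, Heidari and Wu (2021). Over a finite horizon with accumulating effort, they show that linear payments with new weights in each round match all monotone assessment policies. Here the horizon is infinite, the weights are fixed, and the agent is paid only for its level.

We make three contributions.

1. We characterize the sets of actions that any mechanism can keep in steady use, and prove that ladders sustain all of them (Theorems 3.1 and 3.2).
2. We show that the number of levels may have to be of order $1/(1-\beta)$. We also examine when the principal needs to know the agent's initial state (Propositions 4.1–4.3).
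3. For effort that need not be steady, we find the exact impossibility region of the vector model proposed by Huang et al. (2026a). We prove that the general problem is undecidable (Theorems 5.1 and 5.2).

Section 2 gives the model, Sections 3–5 give the results, and Section 6 discusses their limits. Appendix A reviews related work, and Appendices B–E contain the proofs.

## 2. Model and Preliminaries

**The agent.** At time $t\ge0$ the agent has a private state $x_t\in\mathbb R^d_{\ge0}$, which records its skills and any residue of past gaming. It exerts effort $a_t\in\mathbb R^m_{\ge0}$ at cost $c\cdot a_t$, where $c>0$. It then displays features $z_t\in\mathbb R^n$ and is assigned a level $l_{t+1}\ge0$, with $l_0=0$. The dynamics are

$$y_t=x_t+Ba_t,\qquad 0\le z_t\le Cy_t,\qquad x_{t+1}=Ay_t+\delta\, l_{t+1}. \tag{1}$$

The matrices $A,B,C$ and the *leg-up* vector $\delta$ are nonnegative, and $A$ has spectral radius $\rho(A)<1$. Vector inequalities are coordinatewise. An agent with $x_0=0$ is a *novice*.

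The inequality for $z_t$ says that the agent may underperform at no cost. It replaces the usual restriction to monotone mechanisms, and it makes no difference under a ladder (Appendix B).

The scalar model of Huang et al. (2026a) has $A=\mathrm{diag}(\gamma,0)$, $B=I$ and $C=(1,1)$, with the leg-up in the first coordinate. Taking $A=0$ gives the effort graph of Kleinberg and Raghavan (2019) with linear conversion.

**The principal.** A *mechanism* is any rule, possibly randomized, that maps the history of displayed features to a reward $R_t$, a level $l_{t+1}$ and a message to the agent. Rewards and levels are bounded.

A *ladder* consists of one weight vector $\theta\ge0$, thresholds $0=\mu_0\le\mu_1\le\dots\le\mu_L$, and a reward rate $r>0$. It sets

$$l_{t+1}=\begin{cases}l_t+1&\text{if } l_t<L\text{ and }\theta\cdot z_t\ge\mu_{l_t+1},\\ l_t-1&\text{if }\theta\cdot z_t<\mu_{l_t},\\ l_t&\text{otherwise,}\end{cases}\qquad R_t=r\,l_{t+1}.$$

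This is the mechanism of Huang et al. (2026a), with levels numbered from zero.

**The agent's problem.** A *best response* is a strategy that maximizes $\mathbb E\sum_{t\ge0}\beta^t(R_t-c\cdot a_t)$, where $\beta\in(0,1)$.

**The principal's problem.** Let $T$ be a nonempty set of actions. A mechanism *sustains* $T$ if, from some initial state, some best response almost surely uses every action of $T$ in every period after some fixed time. The principal wants to sustain $T$ with no effort outside $T$. As in Kleinberg and Raghavan (2019) and Harris et al. (2021), ties are resolved in the principal's favor. We also state what holds for every best response.

**Certificates.** Effort affects the features $k$ periods later through $H_k=CA^kB$. Define

$$\hat H=\sum_{k\ge0}\beta^kH_k=C(I-\beta A)^{-1}B.$$

A *certificate* for $T$ is a vector $\theta\ge0$ whose slack $\sigma=c-\hat H^\top\theta$ satisfies

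$$\sigma\ge0,\qquad \sigma_j=0\ \text{ for all } j\in T. \tag{2}$$

If features were bought forever at prices $\theta$, the actions in $T$ would break even and no action would make a profit. The certificate is *strict* if $\sigma_j>0$ for all $j\notin T$. In the scalar model, improvement has a certificate exactly when $(1-\beta\gamma)c^+\le c^-$.

For almost every $c$, a set with a certificate has a strict one. Indeed, the cost vectors admitting a certificate form a convex set, whose boundary has measure zero. At an interior point we can lower the costs outside $T$ slightly and take a certificate for the lowered costs.

## 3. The Principal's Problem for Steady Effort

### 3.1. Without a Certificate

**Theorem 3.1.** *If $T$ has no certificate, there is an integer $N$ with the following property. Under every mechanism and from every initial state, no best response almost surely uses all actions of $T$ in each of $N$ given consecutive periods.*

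Without a certificate, some substitution of actions saves cost and preserves the discounted total of every feature. It may still lower a feature on a particular date, which a mechanism could punish. The proof repeats the substitution over a long window. The savings grow with the window, while the cost of hiding all shortfalls stays bounded.

### 3.2. With a Certificate

Fix a certificate $\theta$ for $T$ and an effort profile $\bar a\ge0$ with support $T$. The *score response* of $\bar a$ is

$$h(\zeta)=\sum_{k\ge0}h_k\zeta^k,\qquad h_k=\theta^\top H_k\bar a .$$

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there are constants $L_0,M_0,K$ with the following property. For all $L\ge L_0$ and $M\ge M_0$ there are thresholds $0\le\mu_1\le\dots\le\mu_L$ such that, on the ladder with weight $\theta$ and any reward rate $r\ge KM$:*

1. *A novice has a best response $a_t=\alpha_t\bar a$ with $|\alpha_t-M|\le\varepsilon M$ for all $t\ge0$.*
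2. *Under every best response, a novice is promoted in each period until level $L$ and then stays there. Its score is $\theta^\top Cy_t=\mu_{l_{t+1}}$, and it never uses an action with $\sigma_j>0$.*
3. *Suppose $h$ has no zero with $|\zeta|\le1$. Then, for any prescribed bounded set of initial states, the constants can be chosen so that one ladder satisfies (1) and (2) from every state in that set.*

**Corollary 3.3 (Ladders are universal).** *The following are equivalent, and for rational data they can be decided in polynomial time.*

- *(a) Some mechanism sustains $T$.*
- *(b) $T$ has a certificate.*
- *(c) For every profile $\bar a$ with support $T$, some ladder gives a novice a best response that is a positive multiple of $\bar a$ in every period.*

**Interpreting the guarantee.** If $T$ consists of improvement actions and the certificate is strict, no best response ever games. The response in (1) reaches

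$$\liminf_{t\to\infty}y_t\ \ge\ (I-A)^{-1}\big((1-\varepsilon)MB\bar a+L\delta\big).$$

The reward rate does not depend on $L$. So every skill fed by the leg-up can be raised arbitrarily high at a fixed reward rate, with improvement effort in every period.

In the scalar model, $h(\zeta)$ is a multiple of $1/(1-\gamma\zeta)$, so part (3) applies. The condition $(1-\beta\gamma)c^+<c^-$ then suffices without the further cost condition in Theorem 4.2 of Huang et al. (2026a), although our reward rate may be larger than theirs. More generally, part (3) applies whenever the effect of effort on the score fades monotonically, $h_0>h_1\ge h_2\ge\cdots$.

**Why the thresholds need care.** Durable effort is worth its price only if it saves effort later, so the later tests must bind. A finite ladder ends in a constant threshold, which the agent must then meet exactly forever. If $h$ has a zero inside the unit disc, the effort that does this typically oscillates with growing amplitude and would have to turn negative.

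The proof chooses the last few threshold increments to cancel these zeros. Because $h$ has nonnegative coefficients, none of the zeros is a positive real number. A theorem of Pólya then lets us keep every increment nonnegative.

## 4. The Role of Levels and Initial States

### 4.1. The Number of Levels

In the scalar model a single threshold induces honest improvement once the reward is large (Huang et al., 2026a, Theorem 3.2). This fails with two skills.

Take one feature and $\delta=0$. Gaming costs $1$ and raises the current feature by $1$. Improvement builds a hidden skill, which feeds a visible one:

$$A=\begin{pmatrix}\gamma&0&0\\1&\gamma&0\\0&0&0\end{pmatrix},\qquad B=(\mathbf e_1,\mathbf e_3),\qquad C=(0,1,1).$$

A unit of improvement raises the feature by $k\gamma^{k-1}$ after $k$ periods. Let it cost $c^+=\varepsilon\beta/(1-\beta\gamma)^2$ with $\varepsilon\in(0,1)$. This is an $\varepsilon$ fraction of the cost of imitating it by gaming, and $\theta=\varepsilon$ is a strict certificate.

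**Proposition 4.1.** *Fix $\beta$ and $\varepsilon$, and let $\gamma$ be close enough to $1$. On any ladder with $L\le\varepsilon\beta/(1-\beta)$, at any reward rate, a novice's best response that never games also never improves.*

Thus a larger reward cannot replace the progression of difficulty. The ladder has to keep pace with the score while an investment matures.

### 4.2. Unknown Initial States

Some condition on $h$ is needed in Theorem 3.2(3).

**Proposition 4.2.** *There is an instance in which improvement has a strict certificate, together with a ray of initial states, such that the following holds. On each ladder, only countably many states on the ray have a best response that never games and improves in all sufficiently late periods.*

Randomization removes this sensitivity if the principal asks only for high average effort. Consider a classifier that draws $U_t$ uniformly from $[0,\Lambda]$ after the agent acts, and announces it. It sets $l_{t+1}=\mathbf 1\{\theta\cdot z_t\ge U_t\}$ and pays $\nu\Lambda\, l_{t+1}$.

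**Proposition 4.3.** *Let $\theta$ be a strict certificate for $T$. Choose $\nu>1$ with $\nu(\hat H^\top\theta)_j<c_j$ for all $j\notin T$. There is $b>0$ such that, for all large $\Lambda$ and every initial state, best responses exist, almost surely use only actions in $T$, and satisfy*

$$\liminf_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\|a_t\|_1\ge b\Lambda .$$

## 5. Intermittent Effort

A mechanism might induce improvement only now and then. Theorem 3.1 does not rule this out.

### 5.1. Skill-by-Skill Gaming

Consider the linear version of the vector model proposed by Huang et al. (2026a, Section 6). Each of $n$ skills has its own improvement and gaming actions, with cost vectors $c^+$ and $c^-$, and

$$y_t=x_t+a_t^+,\qquad 0\le z_t\le y_t+a_t^-,\qquad x_{t+1}=\Gamma y_t+\delta\, l_{t+1}.$$

The matrix $\Gamma\ge0$, with $\rho(\Gamma)<1$, describes retention and transfer between skills. This is a case of (1) with $\hat H=\big((I-\beta\Gamma)^{-1},\,I\big)$.

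Let $u=(I-\beta\Gamma^\top)c^+$, the net cost of holding each skill for one period. Define the *index* of skill $i$ by maximizing over the sets $F$ of skills that contain it:

$$\kappa_i=\max_{F\ni i}\ \frac{u_F^\top(I-\beta\Gamma_{FF})^{-1}\mathbf e_i}{(c^-_F)^\top(I-\beta\Gamma_{FF})^{-1}\mathbf e_i}.$$

This has the form of a Gittins index (Gittins, 1979; Sonin, 2008). For one skill it equals $(1-\beta\gamma)c^+/c^-$.

**Theorem 5.1.**

1. *If $\kappa_i>1$, then under every mechanism and from every initial state, a best response almost surely never improves skill $i$.*
2. *If $(I-\beta\Gamma^\top)^{-1}c^-<c^+$ in every coordinate, then all indices exceed $1$. Otherwise some improvement action has a certificate proportional to $c^-$.*
3. *If $u\ge0$, the set of all improvement actions with $\kappa_i\le1$, when nonempty, has a certificate.*

**The exact impossibility region.** By (1), (2) and Theorem 3.2, either no mechanism induces any improvement, or a ladder induces steady honest improvement. When $u\ge0$, one ladder sustains improvement in all the skills that any mechanism can make the agent improve even once. Some hypothesis is needed in (3): if $c_1^+<\beta\Gamma_{21}c_2^+$, then skill 2 is bought more cheaply through skill 1.

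**Singular values.** Huang et al. (2026a) suggest replacing $\gamma$ in the impossibility condition by the largest singular value of $\Gamma$. The resulting condition is not valid. Let $\Gamma_{j1}=1/(n-1)$ for $j\ge2$, with all other entries zero. Let every improvement cost be $1$ and every gaming cost be $g$, where

$$\frac1{1+\beta}<g<1-\frac{\beta}{\sqrt{n-1}} .$$

The singular-value condition declares improvement impossible. Yet by (2), a ladder sustains it.

### 5.2. Persistent Gaming

**Theorem 5.2.** *Fix $\beta=1/2$, $\delta=0$ and $x_0=0$. Consider rational instances of (1) with one improvement action, in which every other action is a gaming action whose effect lasts at most two periods. No algorithm distinguishes the following two cases.*

- *(Y) Under some mechanism, best responses exist, and each of them never games and improves infinitely often.*
- *(N) Under every mechanism, each strategy is matched or beaten by one that never improves.*

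So no computable criterion, spectral or otherwise, describes the impossibility region in general. This contrasts with the one-round and finite-horizon problems, and with Corollary 3.3, all of which reduce to linear programs.

## 6. Discussion

**What universality covers.** Corollary 3.3 concerns which actions can be sustained, and in what proportions. We do not minimize the number of levels or the total payment. When $T$ has several actions, the agent may be indifferent among mixtures of them. The ladder is tuned to known parameters and, outside case (3) of Theorem 3.2, to a known initial state.

**More general dynamics.** All our results assume linear costs and dynamics. Whether ladders remain universal under nonlinear skill formation is open. Theorem 5.2 concerns the exact boundary of the impossibility region and does not preclude approximating it.

## Impact Statement

These results identify when an evaluation scheme can reward learning over manipulation. A ladder tuned to one group's costs or starting skills may fail for another group, and Proposition 4.2 shows that this sensitivity can be severe.

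## References

- Ahmadi, S., Beyhaghi, H., Blum, A., and Naggita, K. (2022). On classification of strategic agents who can both game and improve. arXiv:2203.00124.
- Braverman, M. and Garg, S. (2020). The role of randomness and noise in strategic classification. *FORC*.
- Darbha, S. (2003). On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response. *Automatica* 39.
- Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *J. Royal Statistical Society B* 41.
- Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. (2016). Strategic classification. *ITCS*.
- Harris, K., Heidari, H., and Wu, Z. S. (2021). Stateful strategic regression. *NeurIPS*. arXiv:2106.03827.
- Huang, Z., Alkarmi, L., and Liu, M. (2026a). Multi-level strategic classification: Incentivizing improvement through promotion and relegation dynamics. *ICML*. arXiv:2602.11439.
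- Huang, Z., Alkarmi, L., and Liu, M. (2026b). Sequential strategic classification with multi-stage selective classifiers. arXiv:2605.04202.
- Jorgenson, D. W. (1963). Capital theory and investment behavior. *American Economic Review* 53.
- Kleinberg, J. and Raghavan, M. (2019). How do classifiers induce agents to invest effort strategically? *EC*. arXiv:1807.05307.
- Pólya, G. (1928). Über positive Darstellung von Polynomen. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich* 73.
- Siegelmann, H. T. and Sontag, E. D. (1995). On the computational power of neural nets. *J. Computer and System Sciences* 50.
- Singer, N. C. and Seering, W. P. (1990). Preshaping command inputs to reduce system vibration. *J. Dynamic Systems, Measurement, and Control* 112.
- Sonin, I. M. (2008). A generalized Gittins index for a Markov chain and its recursive calculation. *Statistics & Probability Letters* 78.
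- Trevisan, L. and Xhafa, F. (1998). The parallel complexity of positive linear programming. *Parallel Processing Letters* 8.
- Weitzman, M. L. (1973). Duality theory for infinite horizon convex models. *Management Science* 19.

## Appendix A. Related Works

**Incentivizing improvement.** Condition (2) is the linear-cost form of the dual program of Kleinberg and Raghavan (2019), applied to $\hat H$. The idea that substitution between actions is the only obstacle is theirs, and Harris et al. (2021) extend it to finitely many rounds. Ahmadi et al. (2022) study one-round classification of agents who can both game and improve. Huang et al. (2026b) study scalar ladders with random outcomes. Braverman and Garg (2020) study randomized classifiers as a defense against manipulation.

**Capital theory.** The vector $u$ is the user cost of Jorgenson (1963). Supporting an infinite-horizon plan by prices is classical (Weitzman, 1973).

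**Control and computation.** Cancelling oscillatory modes with nonnegative impulses is the idea behind input shaping (Singer and Seering, 1990). Real unstable zeros are the known obstruction to monotone step responses (Darbha, 2003). Lemma C.1 is a quantitative statement of this kind, which also keeps effort near a prescribed positive value. Theorem 5.2 uses the simulation of Siegelmann and Sontag (1995). Encoding a finite computation in a packing program goes back to Trevisan and Xhafa (1998).

## Appendix B. Preliminary: Imitation and Prices

Unrolling (1) gives

$$Cy_t=CA^tx_0+\sum_{k=0}^tH_ka_{t-k}+\sum_{k=0}^tCA^k\delta\,l_{t-k}. \tag{3}$$

Rewards are bounded and zero effort is available, so we consider only strategies of finite expected discounted cost.

**Lemma B.1 (Imitation).** *Fix a mechanism and a strategy with efforts $a_t$. Let $\tilde a_t\ge0$ be a function of $a_0,\dots,a_t$ such that $\sum_{k\le t}H_k(\tilde a_{t-k}-a_{t-k})\ge0$ for all $t$. Then the agent can exert $\tilde a$ and obtain the same rewards.*

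*Proof.* The agent simulates the original strategy and displays the features that it would display. By induction the levels, rewards and messages are unchanged. By (3), each display is feasible. ∎

**Full display.** Under a ladder, $l_{t+1}$ is the median of $l_t-1$, $l_t+1$ and $\max\{l:\mu_l\le\theta\cdot z_t\}$. This is nondecreasing in $l_t$ and $z_t$. By (3), displaying $z_t=Cy_t$ therefore maximizes every level for given efforts. The same holds for the classifier in Proposition 4.3. We assume full display in Appendix D.

**A price identity.** For a certificate $\theta$, write $s_t=\theta^\top Cy_t$ and

$$f(\zeta)=\sum_kf_k\zeta^k,\qquad f_k=\theta^\top CA^k\delta .$$

Summing (3) with weights $\beta^t$ gives

$$\sum_t\beta^ts_t=s^\circ+\sum_t\beta^t(c-\sigma)\cdot a_t+\beta f(\beta)\sum_t\beta^tl_{t+1}, \tag{4}$$

where $s^\circ=\theta^\top C(I-\beta A)^{-1}x_0$. With $\tilde r=r+\beta f(\beta)$, the agent's utility on a ladder is therefore

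$$s^\circ+\sum_t\beta^t\big(\tilde r\,l_{t+1}-s_t-\sigma\cdot a_t\big). \tag{5}$$

## Appendix C. Steady Effort

### C.1. Proof of Theorem 3.1

By Farkas' lemma there is $v\in\mathbb R^m$ with

$$v_j\ge0\ \ (j\notin T),\qquad \hat Hv\ge0,\qquad c\cdot v<0.$$

**Repeating the substitution.** Fix $t_1\ge d$ and an integer $N_1$. Set $b_{t_1+i}=\beta^{-i}v$ for $0\le i<N_1$, and $b_t=0$ otherwise. Adding $b$ to the efforts changes the discounted cost by $\beta^{t_1}N_1\,c\cdot v$. It changes the features at time $t_1+i$ by

$$\beta^{-i}\sum_{k=\max(0,\,i-N_1+1)}^{i}\beta^kH_kv .$$

Let $g_i\ge0$ be the negative part of this vector.

- For $i<N_1$, the inequality $\hat Hv\ge0$ gives $\beta^i\|g_i\|_1\le\sum_{k>i}\beta^k\|H_kv\|_1$.
- For $i\ge N_1$, we have directly $\beta^i\|g_i\|_1\le\sum_{k>i-N_1}\beta^k\|H_kv\|_1$.

Hence

$$\sum_i\beta^i\|g_i\|_1\le E:=2\sum_kk\beta^k\|H_kv\|_1<\infty .$$

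**Covering the shortfall.** Suppose feature $p$ has a shortfall at some time. Then row $p$ of some $H_k$ is nonzero. By Cayley–Hamilton, we can fix an action $j$ and a lag $k<d$ with $(H_k)_{pj}>0$. For each $i$, add $(g_i)_p/(H_k)_{pj}$ units of action $j$ at time $t_1+i-k\ge0$.

Do this for every such feature. No feature is lowered by these additions. They cost at most $\beta^{t_1}K_0E$, where $K_0$ depends only on the instance.

Choose $N_1$ with $N_1\,c\cdot v+K_0E<0$. We obtain a deterministic sequence $b'$ that lowers no feature and has negative discounted cost. It has finitely many negative entries. They belong to actions in $T$ at times in $[t_1,t_1+N_1)$.

**The deviation.** Let $N=N_1+d$. Suppose a best response almost surely uses all of $T$ in $N$ consecutive periods, and let $[t_1,t_1+N_1)$ be the last $N_1$ of them. By Lemma B.1, the efforts $(a_t+\eta b'_t)^+$ earn the same rewards for every $\eta>0$.

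Taking the positive part adds an expected cost of at most

$$\eta\sum_{(t,j):\,b'_{t,j}<0}\beta^tc_j|b'_{t,j}|\;\mathbb P\big(a_{t,j}<\eta|b'_{t,j}|\big).$$

This is $o(\eta)$, because each of these $a_{t,j}$ is almost surely positive. The total change in cost is thus $\eta\sum_t\beta^tc\cdot b'_t+o(\eta)$, which is negative for small $\eta$. This contradicts optimality. ∎

### C.2. A Cancellation Lemma

The series $h$ and $f$ have nonnegative coefficients and converge for $|\zeta|<1/\rho(A)$. Also $h(\beta)=c\cdot\bar a>0$, so $h\not\equiv0$. Fix $R\in(1,1/\rho(A))$ such that $h$ has no zero with $1<|\zeta|\le R$. For a real power series $\tau$, put $\|\tau\|_R=\sum_k|\tau_k|R^k$.

We use the following case of Pólya's (1928) theorem. *If a real polynomial $D$ is positive on $[0,\infty)$, then for some $k$ all coefficients of $(1+\zeta)^kD(\zeta)$, from the constant term to the leading term, are strictly positive.*

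**Lemma C.1.** *There are an integer $n_0$ and a constant $K_1$, depending only on $h$ and $R$, with the following property. For every $\tau$ with $\|\tau\|_R<\infty$, there are a polynomial $Q$ of degree less than $n_0$ with nonnegative coefficients and a real series $w$ such that*

$$hw=Q-\zeta^{n_0}\tau,\qquad \sum_k|w_k|\le K_1\|\tau\|_R .$$

*Proof.* Factor $h=\zeta^qD\tilde h$. Here $D$ is the real polynomial with $D(0)=1$ whose zeros are the nonzero zeros of $h$ in the closed unit disc, with multiplicity. The function $\tilde h$ has no zero in $|\zeta|\le R$.

Since $h>0$ on $(0,1]$, the polynomial $D$ is positive on $[0,\infty)$. Let $D_+$ be a multiple of $D$ with strictly positive coefficients. Put $n_1=\deg D_++1$ and $n_0=n_1+q$.

Let $P$ be the real polynomial of degree less than $\deg D$ that agrees with $\zeta^{n_1}\tau$ at the zeros of $D$, with multiplicity. If $D=1$, take $P=0$. The coefficients of $P$ are fixed linear combinations of values and derivatives of $\tau$ at points with $|\zeta|\le1<R$. They are therefore $O(\|\tau\|_R)$. Define

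$$Q_1=P+\frac{\max_k|P_k|}{\min_{k<n_1}(D_+)_k}\,D_+,\qquad Q=\zeta^qQ_1,\qquad w=\frac{Q_1-\zeta^{n_1}\tau}{D\tilde h}.$$

Then $Q$ has nonnegative coefficients and degree less than $n_0$, and $hw=Q-\zeta^{n_0}\tau$.

The singularities of $w$ at the zeros of $D$ are removable. So $w$ is analytic in $|\zeta|<R$ and continuous up to the boundary, where it is $O(\|\tau\|_R)$. Cauchy's estimate gives $|w_k|=O(R^{-k}\|\tau\|_R)$, and summing over $k$ finishes the proof. ∎

### C.3. Proof of Theorem 3.2

Let $\bar l_t=\min(t,L)$, the fastest possible climb.

**Constructing the thresholds.** A novice who climbs along $\bar l$ with constant effort $M\bar a$ has score increments with generating function

$$\phi(\zeta)=Mh(\zeta)+(\zeta+\dots+\zeta^L)f(\zeta).$$

Write $\phi=\phi^{<}+\zeta^L\tau$ with $\deg\phi^<<L$. All coefficients are nonnegative, so

$$\|\tau\|_R\le R^{-L}\phi(R)\le MR^{-L}h(R)+\frac{R}{R-1}f(R).$$

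Choose $L_0\ge n_0$ and $M_0\ge1$ so that $K_1\|\tau\|_R\le\varepsilon M/2$ whenever $L\ge L_0$ and $M\ge M_0$. Take $Q$ and $w$ from Lemma C.1, and define $\alpha(\zeta)=\sum_t\alpha_t\zeta^t$ by

$$(1-\zeta)\alpha(\zeta)=M+\zeta^{L-n_0}w(\zeta).$$

Then $|\alpha_t-M|\le\varepsilon M/2$ for all $t$.

Let $\bar s_t$ be the score of a novice with efforts $\alpha_t\bar a$ and levels $\bar l_t$. By (3),

$$(1-\zeta)\sum_t\bar s_t\zeta^t=\phi+\zeta^{L-n_0}hw=\phi^<+\zeta^{L-n_0}Q .$$

The right side is a polynomial of degree less than $L$ with nonnegative coefficients. Hence

$$0\le\bar s_0\le\dots\le\bar s_{L-1}=\bar s_L=\bar s_{L+1}=\cdots .$$

Set $\mu_l=\bar s_{l-1}$ for $1\le l\le L$. Then $\bar s_t=\mu_{\bar l_{t+1}}$ for all $t$. So the efforts $\alpha_t\bar a$, fully displayed, do produce the levels $\bar l_t$.

**Verifying optimality.** Let $r_0=2Mh(1)+\sum_i(i+2)f_i$. Choose $K>2h(1)+\sum_i(i+2)f_i$. Since $M\ge1$, the condition $r\ge KM$ gives $\tilde r>r_0$.

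Take any plan from any initial state. We claim that

$$\tilde r\,l_{t+1}-s_t\ \le\ \tilde r\,\bar l_{t+1}-\bar s_t\qquad\text{for all }t, \tag{6}$$

with equality only if $l_{t+1}=\bar l_{t+1}$ and $s_t=\bar s_t$. Put $k=\bar l_{t+1}-l_{t+1}\ge0$.

If $k=0$, then $l_t\le\bar l_t\le l_{t+1}$, so the agent was not relegated at time $t$. Thus $s_t\ge\theta\cdot z_t\ge\mu_{l_{t+1}}=\bar s_t$.

Suppose $k\ge1$. Levels move by at most one per period, so $\bar l_{t-i}-l_{t-i}\le k+i+1$ for $0\le i\le t$. The plan's efforts and initial state contribute nonnegatively to (3). Therefore

$$\bar s_t-s_t\le2Mh(1)+\sum_i(k+i+1)f_i\le kr_0<k\tilde r,$$

and (6) is strict. This proves the claim.

By (5), (6) and $\sigma\ge0$, every plan has utility at most

$$s^\circ+\sum_t\beta^t(\tilde r\,\bar l_{t+1}-\bar s_t).$$

Equality holds exactly when $l_{t+1}=\bar l_{t+1}$, $s_t=\bar s_t$ and $\sigma\cdot a_t=0$ for all $t$. For a novice, the constructed plan attains equality. This proves (1) and (2).

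**Other initial states.** Suppose $h$ has no zero in the closed unit disc. Define

$$\alpha^{x_0}(\zeta)=\alpha(\zeta)-\frac{\theta^\top C(I-\zeta A)^{-1}x_0}{h(\zeta)}.$$

The subtracted function is linear in $x_0$ and analytic on $|\zeta|\le R$. Its coefficients are therefore uniformly $O(\|x_0\|)$. Enlarge $M_0$ so that they are at most $\varepsilon M/2$ in absolute value on the prescribed set.

By (3), the efforts $\alpha_t^{x_0}\bar a$ produce the scores $\bar s_t$ and levels $\bar l_t$ from $x_0$. They attain the upper bound above, which proves (3). ∎

Corollary 3.3 follows. Theorem 3.1 gives (a) ⇒ (b), Theorem 3.2 gives (b) ⇒ (c), and (c) ⇒ (a) is immediate. Condition (2) is a linear feasibility problem.

Finally, we check the claim about monotone fading, by the Eneström–Kakeya argument. If $h_0>h_1\ge h_2\ge\cdots$, then

$$(1-\zeta)h(\zeta)=\sum_{k\ge1}(h_{k-1}-h_k)(1-\zeta^k).$$

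The right side has positive real part for $|\zeta|\le1$ with $\zeta\ne1$. Also $h(1)>0$. So $h$ has no zero in the closed unit disc.

## Appendix D. Levels and Initial States

In D.1 and D.2 there is one feature. A ladder with $\theta=0$ induces no effort, so we rescale to $\theta=1$.

### D.1. Proof of Proposition 4.1

Put $V=\varepsilon\beta/(1-\beta)^2$, and choose $N$ with $\sum_{k>N}k\beta^k<V/4$. Take $\gamma$ so close to $1$ that $c^+>3V/4$ and $k\gamma^{k-1}$ is strictly increasing for $0\le k\le N$.

Suppose a best response never games and first improves at time $t_0$. Up to time $t_0+N$, the effect of every investment made so far is still growing. Hence $z_{t_0}<z_{t_0+1}<\dots<z_{t_0+N}$. At most $L$ of these values belong to $\{\mu_1,\dots,\mu_L\}$.

Reduce the first improvement by a small $\eta>0$. Restore the feature by gaming in those at most $L$ periods, and in all periods after $t_0+N$. In the remaining periods no threshold is crossed, so the levels are unchanged.

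We have $k\beta^k\le1/(e(1-\beta))$ for all $k$. Discounted to $t_0$, the gaming therefore costs at most

$$\eta\Big(\frac{L}{e(1-\beta)}+\frac V4\Big)\le\eta V\Big(\frac1e+\frac14\Big)<\eta c^+ .$$

This contradicts optimality. ∎

### D.2. Proof of Proposition 4.2

Take $\beta=1/2$, $\delta=0$, $c^+=3/2$, $c^-=1$ and

$$z_t=a_t^++2a_{t-1}^++a_t^-+2^{-t}\xi,\qquad a^+_{-1}=0,$$

where $\xi\ge0$ parametrizes the initial state. This is an instance of (1) with $d=4$. We have $\hat H=(2,1)$, so $3/4$ is a strict certificate.

Consider a best response that never games and has $a_t^+>0$ for all $t\ge t_0$, with $t_0$ minimal. Call period $t$ *slack* if $z_t>0$ and a small decrease of $z_t$ leaves $l_{t+1}$ unchanged.

No period $t\ge t_0$ is slack. Otherwise the agent could cut $a_t^+$ by $\eta$ and game $2\eta$ at time $t+1$, saving $\beta^t\eta/2$.

It follows that, from $t_0$ on, the agent is never relegated and $z_t=\mu_{l_{t+1}}$. The sequence $(z_t)_{t\ge t_0}$ is thus an eventually constant sequence of thresholds. There are only countably many choices for it and for $t_0$.

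The efforts are bounded and $a^+_{t_0-1}=0$. So they cancel in the sum

$$\sum_{k\ge0}(-1/2)^kz_{t_0+k}=\tfrac45\,2^{-t_0}\xi .$$

Each choice therefore determines $\xi$. ∎

### D.3. Proof of Proposition 4.3

Efforts can be restricted to the compact set $c\cdot a\le\nu\Lambda/(1-\beta)$. The Bellman operator then preserves bounded continuous functions, so best responses exist. View a strategy as a function of the past draws $U_t$ and of any private randomness. We compare strategies on the same draws.

**No effort outside $T$.** Delete all effort outside $T$, and let $\hat g$ be its expected discounted total. Scores and levels weakly fall. Let $\Delta<\infty$ be the expected discounted fall in the score.

The expected discounted fall in $l_{t+1}$ is at most $\Delta/\Lambda$. So (4) gives

$$\Delta\le\theta^\top\hat H\hat g+\beta f(\beta)\Delta/\Lambda .$$

The lost reward is therefore at most

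$$\nu\Delta\le\frac{\nu\,\theta^\top\hat H\hat g}{1-\beta f(\beta)/\Lambda}.$$

For large $\Lambda$, this is less than the saving $c\cdot\hat g$ unless $\hat g=0$.

**High average effort.** Fix a profile $\bar a$ with support $T$. Adding $\eta\bar a$ at time $t$ costs $\eta h(\beta)$ and raises $s_{t+k}$ by at least $\eta h_k$. Letting $\eta\to0$, optimality gives

$$\nu\sum_k\beta^kh_k\,\mathbb P(s_{t+k}<\Lambda)\le h(\beta).$$

Averaging over $t$ yields $\limsup_N\frac1N\sum_{t<N}\mathbb P(s_t<\Lambda)\le1/\nu$. The long-run average expected score is thus at least $(1-1/\nu)\Lambda$.

By (3), the initial state and the leg-up contribute at most $f(1)$ to this average. Effort contributes at most a constant times its own average. The bound follows for large $\Lambda$. ∎

## Appendix E. Intermittent Effort

### E.1. Proof of Theorem 5.1

**A stopping problem.** The map $\Psi(\lambda)=\min(c^+,c^-+\beta\Gamma^\top\lambda)$ satisfies $|\Psi\lambda-\Psi\lambda'|\le\beta\Gamma^\top|\lambda-\lambda'|$. Some iterate of $\Psi$ is therefore a contraction, and $\Psi$ has a unique fixed point $\lambda$. It is nonnegative, since $\Psi$ preserves nonnegativity. The vector $v=c^+-\lambda$ satisfies

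$$v=\max(0,\ u-c^-+\beta\Gamma^\top v).$$

For every set $F$, this gives $v_F\ge(u-c^-)_F+\beta\Gamma_{FF}^\top v_F$, and so

$$v_F\ge(I-\beta\Gamma_{FF}^\top)^{-1}(u-c^-)_F .$$

Equality holds for $F^*=\{i:v_i>0\}$. Coordinate $i$ of the right side is the numerator minus the denominator of the ratio defining $\kappa_i$. Hence $\kappa_i>1$ if and only if $i\in F^*$.

**Part (1).** Take any strategy, and let $\Pi$ be the coordinate projection onto $F^*$. With $w_{-1}=0$, define

$$w_t=\Pi(a_t^++\Gamma w_{t-1}),\qquad \tilde a_t^+=a_t^++\Gamma w_{t-1}-w_t,\qquad \tilde a_t^-=a_t^-+w_t .$$

These efforts are nonnegative. By induction, with the same levels, the skills become $y_t-w_t$. The available features are then unchanged, so Lemma B.1 applies.

Off $F^*$ we have $c^+=\lambda$. On $F^*$ we have $c^-=\lambda-\beta\Gamma^\top\lambda$. Therefore

$$c^+\cdot\tilde a_t^++c^-\cdot w_t=\lambda\cdot a_t^++\lambda\cdot\Gamma w_{t-1}-\beta\,\lambda\cdot\Gamma w_t .$$

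In every discounted partial sum, the last two terms telescope to a nonpositive number. The new strategy thus saves at least $\mathbb E\sum_t\beta^t\,v\cdot a_t^+$. For a best response this must vanish, which proves (1).

**Part (2).** Let $\lambda'=(I-\beta\Gamma^\top)^{-1}c^-$. If $\lambda'<c^+$, then $\lambda'$ is the fixed point of $\Psi$, and $F^*$ contains every skill. Otherwise $\chi=\min_ic_i^+/\lambda'_i\le1$. In that case $\theta=\chi c^-$ is a certificate for improving any skill that attains the minimum.

**Part (3).** Take

$$\theta=\lambda-\beta\Gamma^\top\lambda=\min(u+\beta\Gamma^\top v,\ c^-).$$

If $u\ge0$, then $0\le\theta\le c^-$. Also $\hat H^\top\theta=(\lambda,\theta)$, and $\lambda\le c^+$ with equality exactly where $\kappa_i\le1$. ∎

### E.2. Proof of Theorem 5.2

We use the following consequence of Siegelmann and Sontag (1995). *From a Turing machine one can compute rational $W_0$, $b_0$ and $u_0\in[0,1]^k$ such that the orbit*

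$$u_{t+1}=\min\big(\mathbf 1,(W_0u_t+b_0)^+\big)$$

*has a nonzero first coordinate at some time if and only if the machine halts.*

Since $\min(1,x^+)=x^+-(x-1)^+$, we can store these two positive parts separately and rescale. This gives a rational system

$$v^*_{t+1}=(Wv_t^*+b)^+,\qquad v_t^*\in[0,1]^{2k}.$$

It also gives a rational vector $g$ with $\|g\|_\infty\le1/2$ such that $g\cdot v_t^*\ge0$ for all $t$. Strict inequality holds for some $t$ exactly when the machine halts.

Let $\|W\|$ be the $\ell_1$ operator norm. Fix a rational $\eta\in(0,1/4]$ with $\eta\|W\|\le1/4$.

**Step 1: the orbit minimizes a convex function.** For a bounded sequence $v_t\ge0$, put $\pi_0=v_0^*$ and $\pi_{t+1}=Wv_t+b$. Define

$$J(v)=\sum_t\eta^t\,\mathbf 1\cdot\big(v_t+2(\pi_t-v_t)^+\big)=\sum_t\eta^t\big(\mathbf 1\cdot\pi_t^++\|v_t-\pi_t^+\|_1\big).$$

Let $d_t=\|v_t-v_t^*\|_1$ and $d_{-1}=0$. Then $\|\pi_t^+-v_t^*\|_1\le\|W\|d_{t-1}$, and so

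$$J(v)-J(v^*)\ge\sum_t\eta^t\big(d_t-2\|W\|d_{t-1}\big)\ge\tfrac12\sum_t\eta^td_t . \tag{7}$$

**Step 2: its dual.** For $q_t\in[0,2]^{2k}$, define

$$J^*(q)=q_0\cdot v_0^*+\sum_t\eta^t\Big(\eta\,b\cdot q_{t+1}-\mathbf 1\cdot\big(q_t-\mathbf 1-\eta W^\top q_{t+1}\big)^+\Big).$$

Let $\pi^*$ correspond to $v^*$. Using $\pi_t^*\le v_t^*$ and $0\le v_t^*\le\mathbf 1$, we get

$$\begin{aligned}J(v^*)&\ge\sum_t\eta^t\big(\mathbf 1\cdot v_t^*+q_t\cdot(\pi_t^*-v_t^*)\big)\\&=q_0\cdot v_0^*+\sum_t\eta^t\Big(\eta\,b\cdot q_{t+1}-\big(q_t-\mathbf 1-\eta W^\top q_{t+1}\big)\cdot v_t^*\Big)\ \ge\ J^*(q).\end{aligned}$$

Let $\Pi_t$ project onto the support of $v_t^*$. The equations $q_t=\Pi_t(\mathbf 1+\eta W^\top q_{t+1})$ define a contraction on sequences in $[0,2]^{2k}$, so they have a solution. For that solution both inequalities are equalities. Hence $\max_qJ^*(q)=J(v^*)$.

Now let $\xi_t=(v_t,q_t)$ range over the box $\mathcal X=[0,2]^{4k}$. By (7) and $\|g\|_\infty\le1/2$,

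$$\Omega:=\max_\xi\Big[J^*(q)-J(v)+\sum_t\eta^tg\cdot v_t\Big]=\sum_t\eta^tg\cdot v_t^* . \tag{8}$$

So $\Omega>0$ if the machine halts, and $\Omega=0$ otherwise.

**Step 3: the instance.** The objective in (8) has the form $\Phi_0(\xi_0)+\sum_t\eta^t\Phi_1(\xi_t,\xi_{t+1})$. Each of $\Phi_0$ and $\Phi_1$ is a minimum of finitely many computable rational affine functions. For a large rational $K$, and then a large rational $K'>0$, we can write

$$\begin{aligned}\Phi_0(\xi)&=\min_j\,(b'_j-P'_j\cdot\xi)+K\,\mathbf 1\cdot\xi-K',\\ \Phi_1(\xi,\xi')&=\min_j\,(b''_j-P_j\cdot\xi-Q_j\cdot\xi')+K\,\mathbf 1\cdot(\xi+\xi')-K'.\end{aligned}$$

Here $P'_j,P_j,Q_j\ge0$, and every function inside a minimum is positive on its box.

The instance has $4k+2$ features. It has three kinds of gaming actions.

- For each of the first $4k$ features, an action of cost $2$ raises that feature by $1$ in the current period.
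- For each piece of $\Phi_0$, an action of cost $b'_j$ has current effect $(P'_j,0,1)$.
- For each piece of $\Phi_1$, an action of cost $b''_j$ has current effect $(P_j,1,0)$ and next-period effect $(Q_j/\beta,0,0)$.

The improvement action costs $c^+=K'+K'/(1-\eta)$. Its effect at lag $i$ is

$$o_0=(2K\mathbf 1,1,1),\qquad o_i=(\eta/\beta)^i\big(K(1+1/\eta)\mathbf 1,\,1,\,0\big)\quad(i\ge1).$$

Two state coordinates per action realize this as an instance of (1), with $\rho(A)=\eta/\beta<1$.

Call prices $p_t=(\xi_t,\omega_t,\omega'_t)\ge0$ *admissible* if no gaming action is profitable at any time. This means that, for all $t$ and $j$,

$$\xi_t\in\mathcal X,\qquad P'_j\cdot\xi_t+\omega'_t\le b'_j,\qquad P_j\cdot\xi_t+\omega_t+Q_j\cdot\xi_{t+1}\le b''_j .$$

Setting any prices to zero preserves admissibility. Maximizing first over $\omega$ and $\omega'$ gives

$$\sup_{p\text{ admissible}}\ \sum_t\beta^tp_t\cdot o_t=c^++\Omega . \tag{9}$$

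**Step 4: if the machine does not halt, (N) holds.** Restrict (9) to prices supported on $[0,N]$. This is a finite linear program with value at most $c^+$. Its dual gives a gaming plan of discounted cost at most $c^+$ whose effect is at least $o_t$ at each time $t\le N$.

Each entry of these plans is bounded uniformly in $N$, since costs are positive. Take an entrywise convergent subsequence. Each covering constraint involves finitely many entries, so the limit covers every $o_t$. By Fatou's lemma it costs at most $c^+$.

Replace each unit of improvement by a shifted copy of this plan. Lemma B.1 then gives (N).

**Step 5: if the machine halts, (Y) holds.** By (9), some finitely supported admissible prices have value greater than $c^+$. Repeat them periodically, with one period of zero prices between blocks. The result is admissible, because $Q_j\cdot\xi\le b''_j$ on $\mathcal X$.

Scale these prices by a factor less than $1$ so that

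$$\max_t\sum_i\beta^ip_{t+i}\cdot o_i=c^+ .$$

Then $\sigma_t=c-\sum_i\beta^iH_i^\top p_{t+i}$ is nonnegative. It is positive on every gaming action. It vanishes on the improvement action for $t$ in some infinite periodic set $\mathcal T$.

Let $\bar y_t$ result from one unit of improvement at each $t\in\mathcal T$. Put $\mu_t=p_t\cdot C\bar y_t$, which is a bounded sequence. Choose $r>\sup_t\mu_t$, and pay $r$ at time $t$ exactly when $p_t\cdot z_t\ge\mu_t$.

By (3), the utility of any plan is

$$\sum_t\beta^t\big(R_t-p_t\cdot Cy_t-\sigma_t\cdot a_t\big)\ \le\ \sum_t\beta^t(r-\mu_t).$$

The plan that defines $\bar y$ attains this bound. So every best response has $\sigma_t\cdot a_t=0$ and $p_t\cdot Cy_t=\mu_t$ for all $t$. In particular, it never games.

If it improved only finitely often, then $y_t\to0$, and hence $\mu_t\to0$. But $\sum_i\beta^i\mu_{t+i}\ge c^+$ for every $t\in\mathcal T$. So it improves infinitely often, and (Y) holds.

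An algorithm that distinguished (Y) from (N) would therefore decide the halting problem. ∎
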